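# All but Two Coordinates: The Communication Cost of Local Feature Selection in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits the server of a pre-trained vertical federated model must exchange with the parties so that each can discard its spurious features. LESS-VFL (Castiglia et al., 2023) sends the indices of the significant embedding components. This is not enough, because a spurious feature can enter two components and cancel at the server. For standard analytic networks with embedding widths $p_1,\dots,p_M$, we prove that separating spurious features from features of strength $\gamma$ takes
$$\sum_{m}(p_m-2)_+\log_2(1/\gamma)\pm O(1)$$
bits. The coefficient does not depend on the depth, the activation, the number of features or the size of the server model. The upper bound uses one message per party, computed from one sample, and extends to inexact pre-training. The lower bound allows arbitrary interaction. In particular, boundedly many bits suffice exactly when every width is at most two. We also show that servers which couple the parties are cheaper, and that for ReLU networks the width does not bound the coefficient.

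## 1 Introduction

In vertical federated learning (VFL), several organizations hold different attributes of the same individuals. Each runs a local network that maps its attributes to a short vector, the *embedding*, and a server combines the embeddings into a prediction. An organization has good reason to ask which attributes the prediction uses, since it could stop collecting the others. It cannot answer alone, because it lacks the server's part of the model. The server cannot answer either, because it never sees the attributes.

LESS-VFL (Castiglia et al., 2023) divides this task in an appealing way. After pre-training, the server tells each party which embedding components matter. The party then looks for a small set of features that reproduces those components. The server's message is one bit per component, whatever the sample size.

The analysis of this method rests on the claim that a significant component cannot depend on a spurious feature. However, with embedding $(x^1+x^2,\;x^1-x^2)$ and a server that adds its inputs, both components are significant and both depend on the spurious $x^2$. The party needs more than a list of indices. This leads to our question: *What is the shortest exchange that can take the place of the index set?*

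**Related Work.** Dinh & Ho (2020) proved selection consistency for centralized analytic networks, and we use their setting of a fixed architecture with bounded parameters. Li et al. (2023) select features in VFL with stochastic gates. Tan & Han (2026) prove communication lower bounds for estimating covariances from vertically split data. We know of no earlier lower bound for selecting the features of a pre-trained split model.

The closest mathematical work is by Ghadiri et al. (2024). They study whether two unit vectors in $\mathbb R^p$, held by different players, are orthogonal or have inner product at least $\gamma$ in modulus. For $p\ge3$ they obtain a lower bound of order $p\log(1/\gamma)$, starting from the smoothing property of the spherical Radon transform in dimension three. They also note that smoothing fails in dimension two. The use of the Radon transform here is their idea. We use its full smoothing order in every dimension, which gives the exact coefficient. Göös et al. (2026) treat exact orthogonality of integer vectors, where arithmetic fingerprints make the cost exponentially smaller.

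*Table 1. Bits needed for one party of fixed width $p\ge3$ with exact models.*

| Work | Problem | Result |
|---|---|---|
| Castiglia et al. (2023) | analytic networks | $p$ (insufficient, Section 2) |
| Ghadiri et al. (2024) | orthogonality | $\Omega(p\log(1/\gamma))$ |
| This paper | both | $(p-2)\log_2(1/\gamma)\pm O(1)$ |

Several other tools are borrowed. Lemma 4.7 is a form of the known uniform Bernstein inequalities for analytic families (see Françoise & Yomdin, 1997; Roytwarf & Yomdin, 1997), and we include a short proof. Testing a protocol against a measure that annihilates low-degree polynomials follows Sherstov (2011). Passing to a parity of several instances follows Lee et al. (2008). Hashing on a randomly shifted grid is standard.

**Contributions.**

- We formulate the problem and give a counterexample to the guarantee of LESS-VFL in Section 2.
- We give a one-message protocol in Section 3.
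- We prove in Section 4 that its cost is optimal up to an additive constant when pre-training is accurate. This also determines the public-coin complexity of the orthogonality problem above, up to an additive constant.
- We show in Section 4 how the coefficient drops when the server couples the parties, and that the law fails without analyticity.

## 2 Problem Formulation and Background

There are $M$ parties and $d$ features in total. An input is $x=(x_1,\dots,x_M)\in\mathcal X=[-1,1]^d$, where party $m$ holds the block $x_m$. It computes $u_m=h_m(\theta_m;x_m)\in\mathbb R^{p_m}$, and the prediction is
$$f(\Theta;x)=h_s(\theta_s;u_1,\dots,u_M)\in\mathbb R .$$
The parameters $\Theta=(\theta_s,\theta_1,\dots,\theta_M)$ lie in a box $\mathcal T=[-A,A]^D$. There are $N$ independent samples $x^{(i)}\sim\mathcal P$. Their labels are $f(\Theta^\diamond;x^{(i)})$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\Theta^\diamond\in\mathcal T$ is the generating model. We write $\|\cdot\|_{\mathcal P}$ for the $L^2(\mathcal P)$ norm and $\log$ for $\log_2$.

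Feature $j$ is *non-significant*, or spurious, if $f(\Theta^\diamond;\cdot)$ does not depend on it. Its *strength* is $\|\partial_jf(\Theta^\diamond;\cdot)\|_{\mathcal P}$. For an analytic model and an input law with a density, a feature is significant exactly when its strength is positive.

We treat pre-training as a black box. It produces some $\hat\Theta\in\mathcal T$, which may depend arbitrarily on the data. We call $\hat\Theta$ *$\varepsilon$-accurate* if $\|f(\hat\Theta;\cdot)-f(\Theta^\diamond;\cdot)\|_{\mathcal P}\le\varepsilon$. Afterwards, as in LESS-VFL, party $m$ holds $\hat\theta_m$ and its own data. The server holds $\hat\theta_s$, the labels and the exact embeddings of all samples.

**Definition 2.1.** Fix $\delta\in(0,1/2)$. A *$(\gamma,\varepsilon)$-selection protocol* is a measurable interactive protocol with fresh public coins, after which each party keeps or drops each of its features. It *errs* if a spurious feature is kept or a feature of strength at least $\gamma$ is dropped. We require, for every admissible $\mathcal P$, $\Theta^\diamond$ and pre-training,
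$$\Pr[\hat\Theta\text{ is }\varepsilon\text{-accurate and the protocol errs}]\le\delta .$$
Its *cost* is the worst-case number of bits sent to and from the server. The initial upload of embeddings is free.

**Why not the index set?** LESS-VFL first minimizes the empirical risk. Its second stage refits the server with a group lasso penalty $\lambda_s$ and reports the surviving components. Its third stage refits each party locally with a penalty $\lambda_m$. Theorem 4.3 of Castiglia et al. asserts that the output approaches the set $\mathcal T_\phi^*$ of risk minimizers with zero input weights on spurious features.

**Proposition 2.2.** *There are an affine architecture with $M=1$ and $d=p_1=2$, and two generating models, with the following property. For any $\lambda_s\to0$ and any $\lambda_1$, the output of LESS-VFL, started from a suitable empirical risk minimizer, fails to approach $\mathcal T^*_\phi$ under at least one of the two.*

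*Proof.* Let $A=2$, let $x$ be uniform on $\mathcal X$, and consider the generating functions $x^1$ and $x^2$. Take the embedding $(x^1+x^2,x^1-x^2)$. It is invertible, so with probability tending to one the least-squares affine function is realized by this embedding and an admissible server. This is an empirical risk minimizer.

Since $\lambda_s\to0$, the excess risk after the second stage tends to zero in probability. An affine server that ignores either component has excess risk at least $1/6$. Hence both components survive with probability tending to one.

The party then has the same data, parameters and index set in both cases, so it returns the same weights. Approaching $\mathcal T^*_\phi$ under $x^2$ forces the weights on $x^1$ to zero. Under $x^1$ it keeps them away from zero, because $\mathcal T$ is compact. ∎

The step that fails is Proposition 4.4 of that paper, which overlooks cancellation.

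## 3 Algorithm

We call our protocol PROBE. It replaces the last two stages of LESS-VFL.

**Stage 1 – Pre-training.** Any method may be used.

**Stage 2 – Probing.** Let $L\ge1$ bound all norms $\|\nabla_{u_m}h_s\|$ and $\|\partial_jh_m\|$ over $\mathcal T\times\mathcal X$. At the first sample $x^{(1)}$ and the parameters $\hat\Theta$, the server computes $a^{(m)}=\nabla_{u_m}h_s/L$. Party $m$ computes $b^{(j)}=\partial_jh_m/L$ for each of its features $j$. By the chain rule,
$$L^2\langle a^{(m)},b^{(j)}\rangle=\partial_jf(\hat\Theta;x^{(1)}).\tag{1}$$
The server sends party $m$ the message of Algorithm 1 for the vector $a^{(m)}$.

**Stage 3 – Feature Selection.** The party tests every $b^{(j)}$ against that one message and drops $j$ if the answer is *small*. Dropped features are fixed at $0$. For an affine input layer, this amounts to zeroing their weights.

The test has parameters $\tau\in(0,1/2]$, $R\ge2$ and $\eta\in(0,1/4]$. Choose $c=c(p,\eta)\in(0,1]$ so that a given coordinate of a uniform unit vector in $\mathbb R^p$ has modulus below $c$ with probability at most $\eta$. Put
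$$J=\lfloor\log_R(1/\tau)\rfloor,\qquad \ell(v)=\lfloor\log_R(1/\|v\|)\rfloor,\qquad \Delta_i=\tau R^i/2 .$$
For $0\le i\le2J$, the public coins provide a uniformly shifted partition of $\mathbb R$ into cells of length $\Delta_i$. They give each cell an independent uniform label of $\lceil\log(1/\eta)\rceil$ bits. Let $\mathrm{lab}_i(z)$ be the label of the cell containing $z$.

> **Algorithm 1: Orthogonality test for $a,b$ in the unit ball of $\mathbb R^p$**
>
> 1. Both players apply the same uniformly random orthogonal matrix to their vectors.
> 2. If $\|a\|<\tau$ or $|a_1|<c\|a\|$, the server sends a flag and the answer is *small*.
> 3. Otherwise the server sends $\ell(a)$. If $p\ge2$, it sets $w=a/a_1$. It also sends approximations $\tilde w_3,\dots,\tilde w_p$, each with error at most $c\eta\tau/p$, and the labels $\mathrm{lab}_i(w_2)$ for $0\le i\le2J$.
> 4. If $\|b\|<\tau$, the party answers *small*. Otherwise it sets $i=\ell(a)+\ell(b)$.
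> 5. If $p=1$, it answers *large* exactly when $R^{-i}\ge\tau$.
> 6. If $p\ge2$, it computes $\tilde z=-(b_1+\sum_{k\ge3}\tilde w_kb_k)/b_2$. It answers *large* exactly when $\mathrm{lab}_i(\tilde z)\ne\mathrm{lab}_i(w_2)$.

**Algorithm Cost.** Only $p-2$ coordinates are sent at full precision. One coordinate is removed by scaling. For a second, the party can compute the value that orthogonality would force, so a hash is enough. The different cell lengths are needed because the server does not know $\|b\|$.

**Theory vs. Practice.** Our additive constants and thresholds depend on the architecture, and some come from compactness and are not explicit. We report no experiments. The lower bound assumes that a party retains only its parameters from pre-training, and not a log of back-propagated gradients. This is the information LESS-VFL uses. It is also all that a party has when the server fits a new head to frozen embeddings.

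## 4 Theoretical Analysis

The upper bound needs only the first assumption below.

**Assumption 4.1.** The maps $h_s,h_1,\dots,h_M$ are real analytic jointly in parameters and inputs. The admissible laws $\mathcal P$ are those on $\mathcal X$ with density at most $\Lambda$.

**Assumption 4.2.**

(a) The server has the form $h_s=G(\theta_s';Pu+v)$ with free parameters $P,v$, and $G(\theta_s';\cdot)$ is nonconstant for some admissible $\theta'_s$.

(b) Each party has the form $h_m=Q_m\zeta_m(\theta'_m;x_m)+q_m$ with free parameters $Q_m,q_m$. For some admissible $\theta'_m$, the first $p_m$ coordinates of $\zeta_m$ are nonconstant functions $\varphi_{m,1}(x_m^1),\dots,\varphi_{m,p_m}(x_m^{p_m})$ of distinct single features.

Dense networks with a nonconstant analytic activation satisfy Assumption 4.2 whenever each party's input and hidden layers are at least as wide as its embedding. For (b), take diagonal weights.

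### 4.1 Main Result

Let
$$\kappa=\sum_{m=1}^M(p_m-2)_+,\qquad \rho=1+\frac{\log(1/\gamma)}{\log(\gamma/\varepsilon)},$$
with $\rho=1$ when $\varepsilon=0$.

**Theorem 4.3.** *Under Assumption 4.1 there is a constant $C$, depending only on the architecture, $\Lambda$ and $\delta$, such that the following hold for all $N\ge1$, $0<\gamma\le1/2$ and $0\le\varepsilon\le\gamma/C$.*

*(i) With suitable parameters, PROBE is a $(\gamma,\varepsilon)$-selection protocol of cost at most*
$$\kappa\log(1/\gamma)+C\rho .$$
*If each party may first send one message, $C\rho$ can be replaced by $C(1+\log\rho)$.*

*(ii) Suppose also that Assumption 4.2 holds and that $\Lambda$ exceeds a constant depending on the architecture. Then every $(\gamma,\varepsilon)$-selection protocol has cost at least*
$$\kappa\log(1/\gamma)-C .$$
*This holds even if $\hat\Theta=\Theta^\diamond$ and the parties communicate with each other for free.*

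The bounds differ by a constant whenever $\varepsilon\le\gamma^{1+\alpha}$ for a fixed $\alpha>0$. With the preliminary message, they differ by $O(\log\log(1/\gamma))$ as $\gamma\to0$ throughout the range.

Call pre-training *efficient* if $\mathbb E\|f(\hat\Theta;\cdot)-f(\Theta^\diamond;\cdot)\|_{\mathcal P}^2=O(\log N/N)$. Empirical risk minimization is efficient (Appendix B.1).

**Corollary 4.4.** *Assume the hypotheses of Theorem 4.3(ii).*

*(a) Let $0<\alpha<1/2$, and suppose that all significant features have strength at least $N^{-\alpha}$. After efficient pre-training, PROBE selects exactly these features with probability at least $1-\delta-o(1)$, using $\alpha\kappa\log N+O(1)$ bits. On this event, the pruned model has uniform error $O_P(\sqrt{\log N/N})$ without retraining.*

*(b) Protocols of cost bounded in $N$ can achieve exact selection with limiting error at most $\delta$, for every admissible $\mathcal P$, generating model and efficient pre-training, if and only if $\max_mp_m\le2$.*

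The hard instances use a server that sees each embedding through a single linear form. A server that couples the parties leaves less room for cancellation. Define the *interaction rank* of party $m$ as the largest number of linearly independent gradients $\nabla_{u_m}h_s$ that can be obtained by fixing $x_m$ and varying the other parties' inputs. It is a relative of the mixed-Hessian rank of Abelson (1980).

**Theorem 4.5.** *Under Assumption 4.1, suppose that $\hat\Theta$ lies in a fixed compact set on which party $m$ has interaction rank at least $r_m\ge1$. Suppose also that $\hat\Theta$ is independent of the first $\max_m r_m$ samples. Then Theorem 4.3(i) holds with $\kappa$ replaced by*
$$\sum_m(p_m-r_m-1)_+,$$
*and with $C$ depending also on the compact set. For every $p\ge r\ge1$, the coefficient $(p-r-1)_+$ is best possible for a party of width $p$ and rank $r$.*

Finally, analyticity cannot be dropped.

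**Proposition 4.6.** *For every $k$ there is a ReLU architecture with $M=1$, $p_1=4$ and $O(k)$ units, and an input law of bounded density, for which every $(\gamma,0)$-selection protocol costs at least $k\log(1/\gamma)-O(1)$.*

### 4.2 Proof Sketch

The proof has three ingredients, all proved in Appendix A. The first says that in an analytic family, the value at one random point is comparable to the norm of the function. This remains true for members of the family that are arbitrarily close to zero.

**Lemma 4.7.** *Let $F_\theta(x)$ be jointly real analytic on $\mathbb R^k\times\mathbb R^d$, let $\mathcal B\subset\mathbb R^k$ be a compact box, and let $\eta>0$. There are $C,t>0$ such that, for all $\theta\in\mathcal B$ and all laws $\mathcal P$ on $\mathcal X$ with density at most $\Lambda$,*

*(a) $\sup_{\mathcal X}(|F_\theta|+\|\nabla_x F_\theta\|)\le C\|F_\theta\|_{\mathcal P}$;*

*(b) $\mathcal P(|F_\theta|<t\|F_\theta\|_{\mathcal P})\le\eta$.*

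By (1), selection therefore reduces to approximate orthogonality, with only a constant factor lost in $\gamma$. The second ingredient solves that problem.

**Lemma 4.8.** *Let $R\ge2/(\eta c^2)$. With probability at least $1-5\eta$, Algorithm 1 answers "large" if $|\langle a,b\rangle|\ge\tau$, and "small" if $|\langle a,b\rangle|\le\tau/R^3$. It sends at most $(p-2)_+\log(1/\tau)+O_{p,\eta}(1+J)$ bits.*

The third ingredient is the matching lower bound. Let $p_1,\dots,p_k\ge3$ and $t\in[0,1]^k$. Independently for each $m$, draw $w_m$ uniformly from the unit ball of $\mathbb R^{p_m-1}$ and, independently, $\omega_m$ uniformly from its unit sphere. Set
$$s_m=\langle\omega_m,w_m\rangle+t_m,\qquad a_m=(w_m,1),\qquad b_m=(-\omega_m,s_m).$$
Then $\langle a_m,b_m\rangle=t_m$, $1\le\|a_m\|\le\sqrt2$ and $1\le\|b_m\|\le\sqrt5$. Alice receives all the $a_m$ and Bob all the $b_m$. Call this input law $\mu_t$.

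**Theorem 4.9.** *There is $C=C(p_1,\dots,p_k,\delta)$ with the following property. For every $\tau\in(0,1/2]$ there is a finite set $T\subset\{0\}\cup[\tau,1]$ such that any public-coin protocol in which Bob finds $\{m:t_m\ne0\}$, with error at most $\delta$ under each $\mu_t$ with $t\in T^k$, costs at least*
$$\sum_m(p_m-2)\log(1/\tau)-C .$$

Taking $k=1$, normalizing the vectors and using Lemma 4.8 with $R>1/\tau$ gives the orthogonality result in Table 1. To deduce Theorem 4.3(ii), we hide $b_m$ in an orthogonal output layer. The embeddings then have the same law for every $b_m$, so uploading them tells the server nothing.

## 5 Conclusion

Local feature selection after pre-training is possible for every analytic split model, but in general the server must describe a direction in embedding space. The worst-case price is all but two coordinates of one gradient per party, at the precision of the weakest feature sought. Two questions remain open: explicit bounds on the additive constant for common activations, and the exact coefficient for a given ReLU architecture.

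## A Proof of Theorem 4.3

Constants may change from line to line. They never depend on $\gamma$, $\varepsilon$, $\tau$ or $N$.

### A.1 Proof of Lemma 4.7

We use the curve selection lemma (Łojasiewicz, 1965): if $z$ lies in the closure of a semianalytic set $S$, there is a real analytic arc $z(r)$, defined near $r=0$, with $z(0)=z$ and $z(r)\in S$ for small $r>0$.

Extend $F$ holomorphically to a complex neighborhood of $\mathcal B\times\mathcal X$. Choose a bounded convex open set $\Omega\subset\mathbb C^d$ containing $\mathcal X$ such that $\mathcal B\times\overline\Omega$ lies in this neighborhood. Define
$$\alpha(\theta)=\int_{\mathcal X}F_\theta^2,\qquad\beta(\theta)=\int_\Omega|F_\theta|^2 .$$
Both are real analytic near $\mathcal B$. Indeed, $\beta$ is the restriction of the holomorphic function $\int_\Omega F_\theta\overline{F_{\bar\theta}}$.

We claim that $\beta\le C\alpha$ on $\mathcal B$. Otherwise the semianalytic set
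$$\{(\theta,s):\theta\in\mathcal B,\ s>0,\ \alpha(\theta)<s\beta(\theta)\}$$
has a limit point with $s=0$. Select an analytic arc $(\theta(r),s(r))$ at that point. For small $r>0$ we have $\beta(\theta(r))>0$, so the Taylor expansion in $r$ has a first nonzero term:
$$F_{\theta(r)}=r^eg+O(r^{e+1})\quad\text{uniformly on }\overline\Omega,$$
with $g\not\equiv0$ holomorphic. By the identity theorem, $g\not\equiv0$ on $\mathcal X$. Hence $\alpha/\beta$ has a positive limit along the arc. This contradicts $\alpha/\beta<s(r)\to0$ and proves the claim.

The lemma is trivial when $\alpha(\theta)=0$. By the claim, the remaining normalized functions $g=F_\theta/\sqrt{\alpha(\theta)}$ are bounded in $L^2(\Omega)$. Cauchy's estimates bound them in $C^1(\mathcal X)$. Moreover,
$$\sup_g\operatorname{vol}\{x\in\mathcal X:|g(x)|\le t\}\to0\quad\text{as }t\to0 .$$
If this failed, Montel's theorem would give a holomorphic limit of $L^2(\mathcal X)$ norm one that vanishes on a subset of $\mathcal X$ of positive volume, which is impossible.

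So there is $t_0>0$ with $\mathcal P(|g|\le t_0)\le\min(\eta,1/2)$ for all $g$ and $\mathcal P$. It follows that $t_0/\sqrt2\le\|g\|_{\mathcal P}\le\sqrt\Lambda$. The first inequality gives (a). The second gives (b) with $t=t_0/\sqrt\Lambda$. ∎

### A.2 Proof of Lemma 4.8

If either norm is below $\tau$, then $|\langle a,b\rangle|<\tau$ and *small* is a permitted answer. Otherwise put $s=\|a\|\|b\|$. Then $0\le i\le2J$ and
$$R^i\le1/s<R^{i+2}.\tag{2}$$
For $p=1$ we have $|\langle a,b\rangle|=s$, and (2) shows that step 5 is correct.

Let $p\ge2$. Except with probability $2\eta$, the rotation gives $|a_1|\ge c\|a\|$ and $|b_2|\ge c\|b\|$. Fix such a rotation and put $z=-(b_1+\sum_{k\ge3}w_kb_k)/b_2$. Then
$$\langle a,b\rangle=a_1b_2(w_2-z),\qquad c^2s\le|a_1b_2|\le s,\qquad|z-\tilde z|\le\eta\tau\le2\eta\Delta_i .$$

If $|\langle a,b\rangle|\ge\tau$, then $|w_2-z|\ge\tau/s\ge2\Delta_i$. So $w_2$ and $\tilde z$ lie in different cells, whose labels agree with probability at most $\eta$.

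If $|\langle a,b\rangle|\le\tau/R^3$, then $|w_2-z|\le\tau R^{i-1}/c^2\le\eta\Delta_i$. So $|w_2-\tilde z|\le3\eta\Delta_i$, and the shifted partition separates the two points with probability at most $3\eta$.

Since $|w_k|\le1/c$, each $\tilde w_k$ takes $\log(1/\tau)+O_{p,\eta}(1)$ bits. The flag, $\ell(a)$ and the labels take $O_\eta(1+J)$ bits. ∎

### A.3 Proof of Theorem 4.3(i)

Set $\eta=\delta/(6d)$. Apply Lemma 4.7(a) to the family $f(\Theta;x)-f(\Theta';x)$. Whenever $\hat\Theta$ is $\varepsilon$-accurate,
$$\sup_{x\in\mathcal X}|\partial_jf(\hat\Theta;x)-\partial_jf(\Theta^\diamond;x)|\le C_1\varepsilon\quad\text{for all }j.\tag{3}$$
Next apply Lemma 4.7(b) to $\partial_jf$, taking $t\le1$. Each feature of strength at least $\gamma$ satisfies $|\partial_jf(\Theta^\diamond;x^{(1)})|\ge t\gamma$, except with probability $\eta$. This event does not involve $\hat\Theta$, so the dependence of $\hat\Theta$ on $x^{(1)}$ is harmless.

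Choose
$$\tau=\frac{t\gamma}{2L^2},\qquad R=\Big(\frac{t\gamma}{2C_1\varepsilon}\Big)^{1/3}.$$
If $\varepsilon=0$, take instead any sufficiently large $R>1/\tau$. When $\gamma/\varepsilon$ exceeds a large constant, $R$ meets the condition of Lemma 4.8 and $J=O(\rho)$.

By (1) and (3), spurious features have $|\langle a^{(m)},b^{(j)}\rangle|\le\tau/R^3$. Outside the exceptional events, features of strength at least $\gamma$ have $|\langle a^{(m)},b^{(j)}\rangle|\ge\tau$. Lemma 4.8 and a union bound give error at most $6d\eta=\delta$. Adding the $M$ message lengths gives the stated cost.

For the variant, each party first sends $\ell(b^{(j)})$ for its features with $\|b^{(j)}\|\ge\tau$. The server then sends only the labels that will be used, of which there are at most $d$. The term $O(1+J)$ becomes $O(\log(2+J))$. ∎

### A.4 Proof of Theorem 4.9

Write $\kappa=\sum_{m\le k}(p_m-2)$, and let $[z]$ denote the unit point mass at $z$.

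**A measure with vanishing moments.** Let $n=\max_mp_m$ and $H>1$. With indices ranging over $0,\dots,n-1$, put
$$c_i=\prod_{l\ne i}\frac{H^l}{H^l-H^i},\qquad\nu=[0]-\sum_ic_i[\tau H^i].$$
We have $c_0\ge1$. As $H\to\infty$, $c_0\to1$ and $c_i\to0$ for $i\ge1$. Fix $H$, independently of $\tau$, so that
$$\Big(1+\sum_i|c_i|\Big)^k-(1+c_0)^k\le1-2\delta.\tag{4}$$
We may assume $\tau H^{n-1}\le1$, since otherwise the theorem is vacuous for large $C$. Let $T$ be the support of $\nu$.

The $c_i$ are the Lagrange weights for extrapolation to zero, so $\nu$ annihilates polynomials of degree below $n$. By Taylor's theorem, its Fourier transform satisfies $|\hat\nu(r)|\le C\min(1,|\tau r|^n)$. Hence
$$|\hat\nu(r)|^2\le C|\tau r|^{p_m-2}\quad\text{for all }r\in\mathbb R\text{ and all }m.\tag{5}$$

**A bound on rectangles.** Alice's input $w$ lies in a product $W$ of balls. Bob's input $(\omega,s)$ lies in a product of spheres times $[-2,2]^k$. Let $\pi_A$ and $\pi_B$ be the uniform probability measures on these two spaces. Define the signed measure $\mu=\int\mu_t\,d\nu^{\otimes k}(t)$. We claim that, for measurable $E\subset W$ and bounded measurable $g(\omega,s)$,
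$$\Big|\int\mathbf 1_E\,g\,d\mu\Big|\le C\tau^{\kappa/2}\,\pi_A(E)^{1/2}\,\|g\|_{L^2(\pi_B)}.\tag{6}$$

Put $\phi=\mathbf 1_E/\operatorname{vol}(W)$. Let $\phi_\omega$ be the density on $\mathbb R^k$ of the image of $\phi(w)\,dw$ under $w\mapsto(\langle\omega_m,w_m\rangle)_m$. Then
$$\int\mathbf 1_E\,g\,d\mu=\mathbb E_\omega\int g(\omega,s)\,(\phi_\omega*\nu^{\otimes k})(s)\,ds,$$
and $\widehat{\phi_\omega}(r)=\hat\phi(r_1\omega_1,\dots,r_k\omega_k)$. Plancherel's theorem and (5) give
$$\mathbb E_\omega\|\phi_\omega*\nu^{\otimes k}\|_2^2\le C\tau^\kappa\,\mathbb E_\omega\int_{\mathbb R^k}|\hat\phi(r_1\omega_1,\dots,r_k\omega_k)|^2\prod_m|r_m|^{p_m-2}\,dr .$$
The weight $|r_m|^{p_m-2}$ is the Jacobian of polar coordinates in $\mathbb R^{p_m-1}$. So the right side is a constant times $\tau^\kappa\|\hat\phi\|_2^2$, which is a constant times $\tau^\kappa\pi_A(E)$. The Cauchy–Schwarz inequality now gives (6).

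**From rectangles to bits.** Let $\chi=(-1)^{|S|}$, where $S$ is Bob's output. For $t\in T^k$, correctness gives
$$(-1)^{|\operatorname{supp}t|}\,\mathbb E_{\mu_t}\chi\ge1-2\delta .$$
A point $t\in\{0,\tau\}^k$ has $\nu^{\otimes k}$-mass $(-c_0)^{|\operatorname{supp}t|}$. These points therefore contribute at least $(1+c_0)^k(1-2\delta)\ge2(1-2\delta)$ to $\int\mathbb E_{\mu_t}\chi\,d\nu^{\otimes k}(t)$. By (4), all other points contribute at most $1-2\delta$ in modulus. Hence some fixing of the coins gives a deterministic protocol with $\int\chi\,d\mu\ge1-2\delta$.

Let its cost be $B$. Its transcripts partition the product of the input spaces into at most $2^B$ rectangles $E_l\times E_l'$. On each rectangle, $\chi$ is a function of Bob's input alone. By (6) and Cauchy–Schwarz,
$$1-2\delta\le C\tau^{\kappa/2}\sum_l\sqrt{\pi_A(E_l)\pi_B(E'_l)}\le C\tau^{\kappa/2}\,2^{B/2}.$$
Thus $B\ge\kappa\log(1/\tau)-C$. ∎

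### A.5 Proof of Theorem 4.3(ii)

We may assume that $\kappa>0$ and that $\gamma$ is small. Alice will simulate the server and Bob will simulate all parties. They receive the inputs of Theorem 4.9 for the parties with $p_m\ge3$. For the other parties, set $a_m=0$ and $b_m=(1,0,\dots,0)$.

**The input law.** Fix $\theta'_m$ as in Assumption 4.2(b), and let $\Phi_m=(\varphi_{m,1},\dots,\varphi_{m,p_m})$ act coordinatewise. Choose a closed box inside $(-1,1)^{p_m}$, with nonempty interior, on which all $|\varphi'_{m,l}|$ are bounded below. There $\Phi_m$ is a diffeomorphism onto a box, which contains a ball with center $z_m$ and radius $r_0>0$.

Under $\mathcal P$, let the first $p_m$ features of party $m$ be $\Phi_m^{-1}$ of a uniform point in this ball. Let all other features be uniform on $(-1,1)$, with all these choices independent. This law has bounded density and does not depend on the players' inputs.

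**The model.** Fix $\theta'_s$ as in Assumption 4.2(a). By analyticity, there are an admissible bias $v$ and a coordinate vector $e$ such that $\psi(z)=G(\theta'_s;v+ze)$ has $\psi'(0)\ne0$.

Let $\beta>0$ be a small constant. Bob measurably chooses an orthogonal matrix $O_m$ with first column $b_m/\|b_m\|$. The players set
$$h_m=\beta O_m(\Phi_m-z_m),\qquad h_s=\psi\Big(\beta\sum_m\langle a_m,u_m\rangle\Big).$$
The second choice corresponds to $P=\beta e\,(a_1^\top,\dots,a_M^\top)$. For small $\beta$, all parameters lie in $\mathcal T$, and $|\psi'|$ is bounded below at all arguments arising from $\mathcal X$. Use this model as both $\Theta^\diamond$ and $\hat\Theta$. For $p_m\ge3$,
$$\frac{\partial f}{\partial x_m^1}=\beta^2\,\psi'(\cdot)\,\varphi'_{m,1}(x_m^1)\,\frac{t_m}{\|b_m\|}.$$
So $x_m^1$ is spurious if $t_m=0$. Otherwise its strength is at least $c't_m$, for a constant $c'>0$.

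**The data.** Whatever $O_m$ is, the embedding $u_m$ is uniform on the ball of radius $\beta r_0$. The players draw all the embeddings from public coins. Bob recovers the first $p_m$ features as $\Phi_m^{-1}(z_m+\beta^{-1}O_m^\top u_m)$ and draws the remaining ones. Alice computes the labels from the embeddings and adds noise. This produces the correct joint law of all views, for any $N$, with no communication.

Running a selection protocol now solves the problem of Theorem 4.9 with $\tau=\gamma/c'$, which proves the bound. ∎

## B Remaining Proofs

### B.1 Proof of Corollary 4.4

Lemma 4 of Schmidt-Hieber (2020) gives the following for Gaussian noise. Least squares over a uniformly bounded class containing the regression function has expected squared $L^2(\mathcal P)$ error $O((1+\log\mathcal N)/N)$, where $\mathcal N$ is the sup-norm covering number at radius $1/N$. Since $f$ is Lipschitz on $\mathcal T\times\mathcal X$, we have $\log\mathcal N=O(\log N)$. So empirical risk minimization is efficient.

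For (a), take $\gamma=N^{-\alpha}$ and $\varepsilon=N^{-\alpha'}$ with $\alpha<\alpha'<1/2$. Then $\rho$ is constant, and $\hat\Theta$ is $\varepsilon$-accurate with probability $1-o(1)$ by Markov's inequality. Apply Theorem 4.3(i). Setting spurious features to zero maps $\mathcal X$ into itself and does not change $f(\Theta^\diamond;\cdot)$. The error bound therefore follows from Lemma 4.7(a).

For (b), if $\kappa=0$, part (a) applies to each fixed generating model once $N$ is large. Conversely, suppose that $B$ bits suffice for all $N$. Fix $\tau$ and $\delta'\in(\delta,1/2)$, and use the reduction of Appendix A.5. By the reverse Fatou lemma, for large $N$ the error is at most $\delta'$ under each of the finitely many laws $\mu_t$ that Theorem 4.9 provides for $\tau$ and $\delta'$. Hence $B\ge\kappa\log(1/\tau)-C$. Letting $\tau\to0$ forces $\kappa=0$. ∎

### B.2 Proof of Theorem 4.5

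Fix a party $m$ and write $p=p_m$ and $r=r_m$. Let $\Gamma$ be the $r\times p$ matrix whose $i$-th row is $\nabla_{u_m}h_s$ at the hybrid input $(x_m^{(1)},x_{-m}^{(i)})$, where $x_{-m}$ denotes the other parties' features. The server can compute $\Gamma$ from the embeddings.

The function $\det(\Gamma\Gamma^\top)$ is analytic in the parameters and the $r$ samples. By the rank condition and compactness, its supremum over $\mathcal X^r$ is bounded below uniformly in $\hat\Theta$. Apply both parts of Lemma 4.7 with the law $\mathcal P^{\otimes r}$, conditionally on $\hat\Theta$. The determinant exceeds a positive constant except with probability $\eta$.

By the Cauchy–Binet formula, some $r\times r$ submatrix $\Gamma_0$ then has a bounded inverse. The server names its columns in $O(1)$ bits, or aborts if the determinant is too small. Split $b=b^{(j)}$ accordingly as $(b',b'')$, so that $\Gamma_0^{-1}\Gamma b=b'+Eb''$ for a bounded matrix $E$ known to the server. For a public uniform unit vector $\xi\in\mathbb R^r$,
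$$\langle\xi,\Gamma_0^{-1}\Gamma b\rangle=\big\langle(1,E^\top\xi),\ (\langle\xi,b'\rangle,b'')\big\rangle.\tag{7}$$
This is an inner product of two bounded vectors in dimension $p-r+1$, one known to each player.

The entries of $L\Gamma b$ are the values of $\partial_jf(\hat\Theta;\cdot)$ at the hybrid inputs, which lie in $\mathcal X$. If $j$ is spurious, (3) shows that (7) is $O(\varepsilon)$. If $j$ has strength at least $\gamma$, the first entry has modulus $\Omega(\gamma)$ except with probability $\eta$, as in Appendix A.3. Since $\Gamma_0$ is bounded, (7) then has modulus $\Omega(\gamma)$ except with probability $\eta$ over $\xi$. Rescale the two vectors, take $\eta$ small and apply Lemma 4.8 as before. The coefficient is $(p-r-1)_+$.

For optimality we may assume $p-r+1\ge3$. Let party 1 have embedding $(u',u'')=(Ox',x'')\in\mathbb R^{p-r+1}\times\mathbb R^{r-1}$, with $O$ orthogonal. If $r>1$, add a second party whose embedding $v\in\mathbb R^{r-1}$ is its input. Let
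$$h_s=\langle a,u'\rangle+\langle u'',v\rangle,\qquad1\le\|a\|\le\sqrt2 .$$
The interaction ranks are $r$ and $r-1$, so the second party contributes nothing to the coefficient. Take $x'$ uniform on the unit ball and the other features independent and uniform. The reduction of Appendix A.5, in dimension $p-r+1$, gives the lower bound $(p-r-1)\log(1/\gamma)-O(1)$. ∎

### B.3 Proof of Proposition 4.6

The party has a scalar feature $x_0$ and blocks $z_1,\dots,z_k\in[-1,1]^3$. Choose disjoint closed intervals $I_1,\dots,I_k\subset(-1,1)$ of equal length. Let $g_i\ge0$ be a trapezoid function that equals $2$ on the middle third of $I_i$ and $0$ outside $I_i$. For $g\ge0$ put
$$\operatorname{clip}(z,g)=(z+g)_+-(z-g)_+-g,$$
which truncates $z$ to $[-g,g]$. Apply it coordinatewise to vectors.

Take the inputs of Theorem 4.9 for $k$ blocks of dimension three, with $O_i$ as in Appendix A.5. Define
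$$h_1=\Big(x_0,\ \sum_iO_i\operatorname{clip}(z_i,g_i(x_0))\Big),\qquad h_s(x_0,u)=\sum_i\operatorname{clip}(\langle a_i,u\rangle,g_i(x_0)).$$
Both are ReLU networks with $O(k)$ units. For each $x_0$, at most one $g_i(x_0)$ is nonzero. The first coordinate of $O_i^\top a_i$ is $t_i/\|b_i\|$. So $z_i^1$ is spurious whenever $t_i=0$.

Let $x_0$ be uniform on the union of the middle thirds, and let the $z_i$ be independent and uniform on the unit ball. When $x_0$ lies in the $i$-th middle third, $f=\langle a_i,O_iz_i\rangle$. Hence $z_i^1$ has strength at least $t_i/\sqrt{5k}$.

The embedding consists of $x_0$ and an independent uniform point $u$ of the unit ball, and the players draw it from public coins. Bob sets $z_i=O_i^\top u$ for the active block and draws the other blocks. Alice generates the labels. Theorem 4.9 with $\tau=\sqrt{5k}\,\gamma$ gives the bound. ∎
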